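# An exact weak-selection threshold for prisoner's dilemma games with partner switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CD-switching model, a link between a cooperator and a defector leads to imitation with probability $w\in(0,1)$ and is otherwise rewired by the cooperator. The model has been studied by simulation and moment closure. We show that under weak selection no closure is needed. The fraction of cooperators obeys a closed linear equation with unstable point
$$p^*=\frac{uw(k+1)}{2(1-w)},$$
where $u$ is the cost-benefit ratio and $k$ the mean degree. For Erdős–Rényi initial networks of any fixed mean degree, the equation holds in the limit of large population $N$ and vanishing selection, until the discordant edges are essentially exhausted. For $(\log N)^4\le k\le N^{1/10}$, $u=O(1/k)$ and selection intensity $1/N\ll\alpha\ll k^{-2}$, we prove that $p^*$ separates fixation of cooperation from fixation of defection. For the same $k$ and $u$ and for $\alpha=O(1/N)$, we find the asymptotic fixation probabilities, including those of single mutants.

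*Keywords:* prisoner's dilemma; adaptive networks; weak selection; fixation probability; martingales.

## 1. Introduction

In the prisoner's dilemma a defector earns more than a cooperator facing the same partners. Cooperation can spread by imitation only if cooperators have better partners, or more of them. A central task of evolutionary game theory is to turn this observation into quantitative rules.

For networks, such rules are best understood under weak selection, where payoffs bias imitation only slightly. They are known for static graphs [1, 2] and for graphs that change independently of the players' strategies [3]. When the network responds to the strategies, the usual route is to let the links change much faster than the strategies [4–6]. Pacheco, Traulsen and Nowak [4] showed in this limit that linking dynamics can turn the prisoner's dilemma into a coordination game.

The partner switching model of Fu, Wu and Wang [7] has no such separation of time scales, and they described it by a pair approximation (PA). Lee, Malik and Mucha [8] obtained better agreement with simulations from approximate master equations (AME). Both methods need a closure, because node counts are driven by edge counts, edge counts by triples, and so on. The same obstacle appears in the evolving voter model, which has no payoffs [9–11].

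In this paper we ask whether the particular combination of triples that drives selection really has to be approximated. Under weak selection it does not. The payoff difference along a discordant edge splits into two parts. One is fixed by the balance of edges between cooperators, and the other by the balance of squared degrees. The resulting rule is that cooperation gains when its frequency $p$ satisfies
$$\frac{2(1-w)}{w}\,p>u(k+1).$$
We know of no earlier exact threshold for this model when rewiring and imitation occur at comparable rates.

Section 2 describes the model, and Section 3 derives the basic identity and compares it with the PA. Section 4 treats networks of fixed mean degree. Section 5 determines the final state when the mean degree grows with $N$, and Section 6 concludes.

## 2. Description of the CD-switching model

The players are the $N$ nodes of a simple graph with $M$ edges and mean degree $k=2M/N$. Each is a cooperator ($C$) or a defector ($D$). The initial graph is the Erdős–Rényi graph $G(N,M)$. The initial strategies may be placed in any way, even depending on the graph.

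Node $v$ has degree $d_v$ and $c_v$ cooperating neighbors. It accumulates payoff over its links according to the matrix
$$\begin{array}{c|cc}&C&D\\\hline C&1&0\\D&1+u&u\end{array}\qquad 0<u<1.$$
At each step a discordant edge $xy$ is selected uniformly. Throughout, $x$ denotes its cooperating end and $y$ its defecting end. Their payoff difference is
$$\Delta=c_x-c_y-ud_y.$$

- With probability $w$, a strategy is updated. Node $y$ copies $x$ with probability $\phi=1/(1+e^{-\alpha\Delta})$, and otherwise $x$ copies $y$.
- With probability $1-w$, the edge is rewired to $xz$, where $z\ne x$ is a uniformly chosen non-neighbor of $x$, if there is one. We say that $y$ is *dropped* and $z$ is *hit*.

The game freezes when no discordant edge remains. We write $N_C,N_D,N_{CC},N_{CD},N_{DD}$ for the node and edge counts, and
$$p=\frac{N_C}{N},\qquad Q=\sum_v d_v^2,\qquad r=\frac{2(1-w)}{w},\qquad p^*=\frac{u(k+1)}{r}.$$
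The parameter $w\in(0,1)$ is always fixed. The change of a quantity $F$ in one step is $\delta F$.

## 3. An analytical method without moment closure

For comparison, consider first the PA equations of [7], as given in Section 3 of [8]. At $\alpha=0$, their stationary points with $N_{CD}>0$ satisfy
$$\frac{2N_{CC}}{N_C}-\frac{N_{CD}}{N_D}=1+rp,\qquad \frac{2N_{DD}}{N_D}-\frac{N_{CD}}{N_C}=1.$$
Defectors then have mean degree $k-rp^2$, and the PA payoff advantage of cooperators is $1+rp-u(k-rp^2)$. The advantage that actually drives the process turns out to be $rp-u(k+1)$. For example, at $k=10$, $w=1/2$ and $u=0.1$ the PA favors cooperators at every frequency, whereas $p^*=0.55$.

To find the true advantage, we follow a corrected count of cooperators,
$$X=N_C+\alpha N_{CC}-\frac{\alpha u}{2r}\,Q.$$
Adding a small correction to simplify a drift is the perturbed test function method [12]. Here the correction is explicit.

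**Lemma 1.** *Let $N\ge6$ and $s_x=\sum_{z\sim x}d_z$. Given the state and a selected edge $xy$ with $d_x<N/3$,*
$$\mathbb E\,\delta X=\alpha(1-w)(p-p^*)+O\!\left(\alpha^2(d_x+d_y)^2+\alpha\,\frac{(k+1)d_x+s_x}{N}\right).\tag{3.1}$$
*The implied constant depends only on $w$.*

*Proof.* Let $p_x$ be the fraction of cooperators, and $k_x$ the mean degree, among the admissible targets $z$. The rules of the model give exactly
$$\begin{aligned}
\mathbb E\,\delta N_C&=w\tanh(\alpha\Delta/2),\\
\mathbb E\,\delta N_{CC}&=w\big(\phi c_y-(1-\phi)c_x\big)+(1-w)p_x,\\
\mathbb E\,\delta Q&=2(1-w)(k_x+1-d_y).
\end{aligned}\tag{3.2}$$
For all $\Delta$ we have $\tanh(\alpha\Delta/2)=\alpha\Delta/2+O(\alpha^2\Delta^2)$ and $\phi=1/2+O(\alpha|\Delta|)$. Up to the first error term in (3.1), $\mathbb E\,\delta X$ is therefore
$$\frac{\alpha w}{2}\Big[(c_x-c_y-ud_y)+(c_y-c_x+rp_x)-u(k_x+1-d_y)\Big]=\frac{\alpha w}{2}\big[rp_x-u(k_x+1)\big].$$
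There are at least $N/2$ admissible targets. Hence $p_x-p=O(d_x/N)$ and $k_x-k=O\big(((k+1)d_x+s_x)/N\big)$. ∎

The second line of (3.2) is the analogue of an exact edge equation for the evolving voter model [9, 11]. Combining it with the third line removes $c_x$, $c_y$ and $d_y$ together.

## 4. The CD-switching model at fixed mean degree

In this section $k>0$ and $u$ are fixed, $N\to\infty$, $p(0)\to p_0\in(0,1)$, and $\alpha=\alpha_N\to0$. The last convergence may be arbitrarily slow, so the results also cover taking $N\to\infty$ first and $\alpha\to0$ afterwards. Put
$$T=\min(1/\alpha,N),\qquad \zeta=\min\{t:N_{CD}(t)<Ne^{-\sqrt T}\}.$$
If $\alpha\le(\log N)^{-2}$, then $\zeta$ is exactly the freezing time.

### 4.1 Network dynamics

**Theorem 1.**

(a) *If $\alpha N\to\infty$, then for every fixed $K$,*
$$\max_{t\le\min(\zeta,\,KN/\alpha)}\left|p(t)-p^*-(p_0-p^*)e^{(1-w)\alpha t/N}\right|\to0\quad\text{in probability}.$$

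(b) *If $\alpha N\to a<\infty$, then $p$ can be continued beyond $\zeta$ so that $p(\lfloor sN^2\rfloor)$ converges in law, on bounded time intervals, to the solution of*
$$dp=a(1-w)(p-p^*)\,ds+\sqrt w\,dB_s$$
*started at $p_0$, where $B$ is a standard Brownian motion.*

For example, let $1/N\ll\alpha\le(\log N)^{-2}$ and $p_0\ne p^*$. The curve in (a) eventually leaves $[0,1]$, so with probability tending to one the game freezes within $O(N/\alpha)$ steps. The final level of cooperation is then $p^*+(p_0-p^*)e^{(1-w)\alpha\zeta/N}+o(1)$.

The difficulty is that each node is hit on the order of $T$ times during the evolution. If the edges collected on hubs of degree comparable to $T$, neither $X-N_C$ nor the error in (3.1) would be small. The next lemma excludes this. Let $\tau$ be the minimum of $\zeta$, $\lfloor KTN\rfloor$, and the first time some degree is at least $N/3$.

**Lemma 2.** *With sums taken over the selected edges,*
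$$\mathbb E\sum_{t<\tau}(d_x+d_y)=O(TN),\qquad \mathbb E\max_{t\le\tau}Q=o(TN),\qquad \mathbb E\sum_{t<\tau}(d_x^2+d_y^2)=o(T^2N).$$

*Proof of Theorem 1.* We use $T\le N$ and $\alpha T\le1$. By the second bound of Lemma 2, with probability $1-o(1)$ no degree reaches $N/3$ by time $\tau$. The same bound gives $\max_{t\le\tau}|X-N_C|=o(N)$ in probability. Since $s_x\le d_x\sqrt Q$, the three bounds show that the errors in (3.1) sum to $o(N)$ in probability.

The increments of $X-N_C$ are $O(\alpha(d_x+d_y+d_z))$, and the conditional mean of $d_z^2$ is at most $2Q/N$. So the martingale part of $X-N_C$ has variance $o(N)$. Consequently, uniformly for $t\le\tau$ and in probability,
$$p(t)=p_0+\frac{\alpha(1-w)}{N}\sum_{i<t}\big(p(i)-p^*\big)+\frac{W_t}{N}+o(1),\tag{4.1}$$
where $W$ is the martingale part of $N_C$. Its increments are bounded. By (3.2) and Lemma 2, its predictable variance is $wt+o(N)$.

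In case (a), $\mathbb EW_\tau^2=O(N/\alpha)=o(N^2)$. Doob's and Gronwall's inequalities finish the proof.

In case (b), $T$ is of order $N$. After stopping, continue $W$ with independent fair steps $\pm\sqrt w$, and continue $p$ by the recursion in (4.1). The martingale functional central limit theorem and Gronwall's inequality give the claim. ∎

### 4.2 Degree distributions

We now prove Lemma 2. The idea is that a node takes part in only $O(T)$ steps, whereas a hub with many small neighbors would have to take part in far more.

All counts stop at $\tau$. Set
$$L=T^{4/5},\qquad H=T^{19/20}.$$
Let $d_v^*$ be the largest degree attained by $v$, and let $a_v$ be the number of selected edges containing $v$. A nonnegative quantity is *negligible* if its mean is $O(NT^{-j})$ for every $j$. The letter $\kappa$ denotes a positive constant that may change from line to line. Chernoff bounds are applied to adapted trials by comparison with binomial variables.

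**Exceptional nodes and steps.** A node is hit with probability at most $2/N$ per step. Let $h_v\ge d_v^*$ be the initial degree of $v$ plus its number of hits. For a suitable constant $C_0$, we have $\mathbb P(h_v>m)\le e^{-\kappa m}$ whenever $m\ge C_0T$.

Call $v$ *regular* if its initial degree is below $L/2$ and it receives at most $L/2$ hits in any $\lfloor LN/16\rfloor$ consecutive steps. A node is irregular with probability at most $e^{-\kappa L}$. Hence the sum of any fixed power of $h_v$ over the irregular nodes is negligible.

Call a step *wild* if $\max(d_x,d_y)>C_0T$, and *tame* otherwise. Before $\zeta$, each edge is selected with probability at most $e^{\sqrt T}/N$. Thus
$$\mathbb E\sum_{\text{wild steps}}(d_x+d_y)^2\le4KTe^{\sqrt T}\sum_v\mathbb E\big[h_v^3;\,h_v>C_0T\big],$$
so this sum is negligible. In a tame step $\alpha\Delta=O(1)$, and each end changes strategy with probability at least $\kappa$.

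**Activity.** Each step with $v$ as the defecting end drops $v$ with probability $1-w$, and $v$ is dropped at most $h_v$ times. Each tame step with $v$ as the cooperating end makes $v$ defect with probability at least $\kappa$. Between two such changes, $v$ must be the defecting end at least once.

Two Chernoff bounds now show that, for $m\ge C_0T$, node $v$ takes part in $O(m)$ tame steps except with probability $O(e^{-\kappa m})$. So, for a constant $C_1$,
$$\sum_v(a_v-C_1T)^+\quad\text{is negligible}.\tag{4.2}$$

**First moments.** Sum the last line of (3.2), using $k_x\le2k$, $Q\ge0$ and $\mathbb EQ(0)=O(N)$. This gives $\mathbb E\sum d_y=O(TN)$.

The total degree of the cooperators lies in $[0,2M]$. It rises by at most $d_y$ in any step, and falls by $d_x$ with probability at least $\kappa$ in a tame step. Hence $\mathbb E\sum d_x=O(TN)$, which proves the first bound of the lemma.

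**Few edges join large nodes.** By the definition of regularity, a regular node with $d_v^*\ge L$ has degree at least $d_v^*/2$ during the $\kappa d_v^*N$ steps preceding its peak. Since the degrees always sum to $2M$,
$$\sum_{v\text{ regular},\ d_v^*\ge L}(d_v^*)^2=O(TN).\tag{4.3}$$
The set $U$ of these nodes therefore has size at most $\theta N$, for a deterministic $\theta$ of order $T^{-3/5}$.

We claim that the maximum over time of the number of edges inside $U$ has mean $o(N)$. The initial edges contribute at most $\sqrt{|U|Q(0)}$, which has mean $o(N)$.

For the new edges, fix $\varepsilon>0$ and a set of at most $\theta N$ nodes. Consider the first $m=\lceil2C_1T\theta N\rceil$ rewirings made by its members. Each lands in the set with probability at most $2\theta$, and $\theta m=O(T^{-1/5}N)$. The probability of at least $\varepsilon N$ such landings is thus at most
$$\left(\frac{2e\theta m}{\varepsilon N}\right)^{\varepsilon N}\le3^{-N}.$$
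A union bound covers all sets. By (4.2), the members of $U$ make at most $m$ rewirings with probability $1-o(1)$. As there are only $M=O(N)$ edges, the claim follows.

**Small nodes change strategy often.** Divide the time horizon into $J\asymp T/L=T^{1/5}$ blocks of $\ell=\lceil8LN/(1-w)\rceil$ steps. Call a node *idle* in a completed block if its degree stays below $L$ and it changes strategy fewer than $\kappa_1L$ times. Here $\kappa_1$ is a small constant.

A node is hit with probability at least $(1-w)/N$ unless it equals or neighbors $x$. The number of node–block pairs for which this exception occurs in more than half the steps is at most $2\sum(d_x+1)/\ell$. This has mean $O(J)$.

For any other pair, the node is hit at least $2L$ times, except with probability $e^{-\kappa L}$. If its degree stays below $L$, it is then dropped at least $L$ times, so it takes part in at least $L$ steps. Unless one of these is wild, another Chernoff bound gives at least $\kappa_1L$ strategy changes.

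The expected number of edges at idle nodes, summed over the block starts, is therefore $O(JL)+o(N)=o(JN)$.

**A hub must react to these changes.** Let $\mathcal H_j$ be the set of nodes of degree at least $H/2$ at the start of block $j$. For $v\in\mathcal H_j$, write $d_{v,j}$ for this degree and $a_{v,j}$ for the number of selected edges containing $v$ in the block.

Start with the set $Y$ of neighbors of $v$ of degree below $L$. Remove a member when its edge to $v$ is selected or its degree reaches $L$. Let $F_{v,j}$ count the strategy changes of the remaining members during the block, as long as $|Y|\ge2$. Let $\mu$ be the size of the smaller strategy class in $Y$. Whatever its own strategy, $v$ has at least $\mu$ discordant edges.

A counted change raises $\mu$ by one unless it comes from a class of size at most $\mu+1$. Such classes contain at most $3\mu$ nodes in total. A change that fails to raise $\mu$ thus has probability at most $3L\mu/N_{CD}$. This is at most $3L$ times the probability that the selected edge contains $v$.

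Each such change, and each removal, lowers $\mu$ by at most one. Both $\mu$ and the number of removals are at most $d_{v,j}$. So, conditionally on the start of the block,
$$\mathbb EF_{v,j}\le6L\,\mathbb Ea_{v,j}+2d_{v,j}.\tag{4.4}$$

**Counting the edges at hubs.** Put $V=\sum_j\sum_{v\in\mathcal H_j}d_{v,j}$. We have shown that edges with an irregular end, edges inside $U$, and edges at idle nodes contribute $o(JN)$ to $\mathbb EV$. An unfinished last block contributes at most $2M$.

Every other edge at $v\in\mathcal H_j$ leads to a node whose degree stays below $L$ and which changes strategy at least $\kappa_1L$ times in the block. At most $a_{v,j}$ of these edges are selected, and at most $1+F_{v,j}/(\kappa_1L)$ are not. By (4.4),
$$\mathbb EV\le o(JN)+O\Big(\mathbb E\sum_{v:\,d_v^*\ge H/2}a_v\Big).$$
By (4.2) and (4.3), the last term is $O(T\cdot TN/H^2)=O(T^{1/10}N)$. Hence $\mathbb EV=o(JN)$.

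A regular node with $d_v^*\ge H$ has degree at least $d_v^*/2$ at $\kappa d_v^*/L$ or more block starts. So $G=\sum_{v:\,d_v^*\ge H}(d_v^*)^2$ satisfies
$$\mathbb EG=O(L\,\mathbb EV)+o(N)=o(TN).$$
The second bound of the lemma follows from $Q\le2MH+G$. The third follows because, by (4.2) and up to negligible terms,
$$\sum_{t<\tau}(d_x^2+d_y^2)\le H\sum_{t<\tau}(d_x+d_y)+C_1TG.\qquad∎$$

## 5. A regime without network fission

Theorem 1 does not say when the game freezes. If the network splits early, it says only that $p$ has barely moved. We now treat a regime in which the game runs until one strategy disappears. Throughout this section,
$$(\log N)^4\le k\le N^{1/10},\qquad u=O(1/k),\qquad 0\le\alpha\le k^{-2}.\tag{5.1}$$
In particular, $p^*$ is bounded.

### 5.1 Final level of cooperation

**Theorem 2.** *Assume (5.1), and start with $j$ cooperators, where $1\le j\le N-1$. Put $p_0=j/N$.*

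(a) *Suppose that $\alpha N\to\infty$, that $p_0$ is bounded away from $0$ and $1$, and that*
$$|p_0-p^*|\gg\alpha k^2+(\alpha N)^{-1/2}.$$
*With probability tending to one, all players end as cooperators if $p_0>p^*$, and all end as defectors if $p_0<p^*$.*

(b) *Suppose that $\alpha N$ is bounded, and define*
$$S(p)=\frac{\int_0^p e^{-\alpha Nr(s-p^*)^2/2}\,ds}{\int_0^1e^{-\alpha Nr(s-p^*)^2/2}\,ds}.$$
*Uniformly in $j$, cooperation fixes with probability $(1+o(1))S(p_0)$, and defection fixes with probability $(1+o(1))(1-S(p_0))$.*

In case (b), the fixation probabilities $\rho_C$ of a single cooperator and $\rho_D$ of a single defector therefore satisfy
$$\frac{\rho_C}{\rho_D}=(1+o(1))\exp\left[\alpha N\left(\frac{1-w}{w}-u(k+1)\right)\right].\tag{5.2}$$

To control the network, let $A$ be its adjacency matrix and $\Pi$ the projection orthogonal to the constant vectors. Define the imbalance
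$$I=\max\big(\max_v|d_v-k|,\ \|\Pi A\Pi\|\big).$$
The Laplacian has spectral gap at least $k-2I$, so the network is connected whenever $I\le k/10$.

**Lemma 3.** *Under (5.1), with probability $1-O(N^{-2})$ we have $I\le k/10$ throughout the first $N^3$ steps.*

*Proof of Theorem 2.* Let $\tau$ now be the first time that the game freezes, $N^3$ steps have passed, or $I>k/10$. Put $Z_t=p_0+(X_t-X_0)/N$. Up to $\tau$ all degrees are $O(k)$, so
$$|Z_t-p(t)|=O\Big(\frac{\alpha}{N}\min(kt,k^2N)\Big).\tag{5.3}$$
Also $|\delta Z|=O(1/N)$. Using Lemma 1 for the drift,
$$\mathbb E\,\delta Z=\frac{\alpha(1-w)}{N}\Big(Z-p^*+O\big(\alpha k^2+k^2/N\big)\Big),\qquad \mathbb E(\delta Z)^2=\frac{w+O(\alpha k)}{N^2}.\tag{5.4}$$

(a) Suppose that $g=p_0-p^*>0$, and put $g'=\min(g,p_0)/2$. Stop also when $Z<p_0-g'$. Until then, the drift of $Z$ is at least $\kappa\alpha g/N$. So $\exp(-\kappa'\alpha NgZ)$ is a supermartingale for a small constant $\kappa'$. The lower level is reached with probability at most $\exp(-\kappa'\alpha Ngg')=o(1)$.

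The same drift bounds the expected stopping time by $O(N/(\alpha g))=o(N^2)$. By Lemma 3, with probability $1-o(1)$ the game thus freezes on a connected network with $p\ge p_0/2-o(1)$. This forces $p=1$. The case $g<0$ is symmetric.

(b) Put $j'=\min(j,N-j)$. We first show that
$$\mathbb E|Z_\tau-p(\tau)|=o(j'/N).\tag{5.5}$$
Let $m=\lceil\sqrt N\rceil$, and suppose that $j'<m$. The number $n$ of players using the initially rarer strategy has drift $O(k/N)$. So $n(2m-n)$ has drift at most $-w/2$ until $\tau$ or until $n=m$. By optional stopping, this takes $O(j'm)$ steps on average, and $m$ is reached with probability $O(j'/m)$. Hence
$$\mathbb E\min(k\tau,k^2N)=O(k^2j'\sqrt N).$$
This bound is immediate when $j'\ge m$. Since $k^2=o(\sqrt N)$, (5.3) gives (5.5).

For $f$ with three bounded derivatives on $[-1,2]$, Taylor expansion and (5.4) give
$$\mathbb E\,\delta f(Z)=\frac{\mathcal Gf(Z)}{N^2}+O\Big(\frac{k^2}{N^3}\Big),\qquad \mathcal Gf(z)=\alpha N(1-w)(z-p^*)f'(z)+\frac w2f''(z).$$
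First take the solution of $\mathcal Gf=-1$ with $f(0)=f(1)=0$, which is nonnegative on $[0,1]$. Together with (5.5), this yields $\mathbb E\tau=O(j'N)$. By Markov's inequality and Lemma 3, $p(\tau)\in\{0,1\}$ except with probability $O(j'/N^2)$.

Next take $f=S$, for which $\mathcal GS=0$. This gives $\mathbb ES(p(\tau))=S(p_0)+o(j'/N)$. Both $S(p_0)$ and $1-S(p_0)$ are at least $\kappa j'/N$, so the claim follows. ∎

### 5.2 Connectivity of the network

To prove Lemma 3 we follow the plan used by Basu and Sly [10] for dense evolving voter models. A well-connected network mixes the strategies, and mixed strategies keep the network well connected. Here we need relative estimates that remain valid down to a single dissenting player.

Call an event *overwhelmingly likely* if its complement has probability smaller than every power of $N$. We use the matrix Freedman inequality [13, Theorem 1.2]. If a symmetric $N\times N$ matrix martingale starts at zero and has increments of norm at most $b$, then the probability that its norm ever reaches $t$ while its predictable quadratic variation has norm at most $\sigma^2$ is at most
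$$2N\exp\left(-\frac{t^2}{2\sigma^2+2bt/3}\right).\tag{5.6}$$

Initially, $I=O(k^{3/4})$ is overwhelmingly likely. For independent edges this follows from (5.6) and Chernoff's bound. Conditioning on exactly $M$ edges costs a factor of at most $N^2$.

**Construction.** Run the game in continuous time. Each edge carries a strategy clock of rate $w$ and independent rewiring *marks* at rate $1-w$. Both are ignored while the edge is concordant.

Each mark comes with 20 independent uniform proposals, and the first admissible one is used as the target. If none is admissible, do nothing. While $I\le k/10$, this departs from the model with probability at most $(2k/N)^{20}$ per mark, which we may ignore. It suffices to control the process until time $2N^3$. It is overwhelmingly likely that by then the game has frozen or made $N^3$ steps.

Put $s=k^{-2/3}$, and consider an interval $[0,2s]$ starting from any unfrozen state with $I\le k/10$. The *range* of a marked edge consists of its initial ends and all its proposals in this interval. Call the marks *typical* if no edge has more than $\log N$ marks and no node lies in more than $50k^{1/3}$ ranges. Typical marks are overwhelmingly likely.

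**Mixing of the strategies.** Condition on typical marks, including their proposals. Along a discordant edge, each end copies the other at rate $w/2+O(\alpha k)$. We may thus regard copying as occurring at a fixed rate $\lambda=w/2-O(\alpha k)$ along the unmarked edges, plus additional state-dependent rates.

The additional rates are bounded by the entries of a fixed symmetric nonnegative matrix $B$ with zero diagonal. We take $O(\alpha k)$ on unmarked edges and add $1$ for pairs sharing a range. The row sums of $B$ are at most some $\beta$ of order $k^{1/3}\log N$. Note that $\beta s\to0$.

Let $\mathcal L$ be $\lambda$ times the Laplacian of the unmarked graph. Its spectral gap is at least $\kappa k$. Define
$$P_t^-=e^{-t(\mathcal L+\beta)},\qquad P_t^+=e^{t(B-\mathcal L)}.$$
For $s\le t\le2s$, all entries of both matrices are $(1+o(1))/N$. For $P^-$ this follows from $ks\gg\log N$. For $P^+$, let $\mathcal L_B$ be the Laplacian with weights $B$. Then $P_t^+$ lies entrywise between $e^{-t(\mathcal L+\mathcal L_B)}$ and $e^{\beta t}$ times that matrix, and adding $\mathcal L_B$ cannot reduce the gap.

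Let $\sigma_v(t)$ indicate that $v$ uses the strategy that is rarer at time $0$. Write $q\in[1/N,1/2]$ for its initial frequency. Put $m_v=\mathbb E\sigma_v$ and $R_{vz}=\mathbb E\sigma_v\sigma_z$, and let $R^\circ$ be $R$ with its diagonal set to zero. Entrywise,
$$\begin{gathered}
-(\mathcal L+\beta)m\le m'\le(B-\mathcal L)m,\\
R'\ge-(\mathcal L+\beta)R-R(\mathcal L+\beta),\\
(R^\circ)'\le(B-\mathcal L)R^\circ+R^\circ(B-\mathcal L)+2(m\mathbf 1^{\mathsf T}+\mathbf 1m^{\mathsf T}).
\end{gathered}$$
On the diagonal, the second line uses $m_v+m_z\ge2R_{vz}$. In the third line, the last term covers copying between the two nodes of the pair and the omitted diagonal entries.

Integrating gives $m_v=(1+o(1))q$ for $s\le t\le2s$. Since $P^+_{t-t'}m(t')\le P_t^+\sigma(0)$, it also gives, for $v\ne z$,
$$(1-o(1))q^2\le R_{vz}\le(1+o(1))q^2+O(sq).$$
Thus, writing $p=p(0)$, we have uniformly for $v\ne z$ and $s\le t\le2s$,
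$$\mathbb P(v\text{ cooperates and }z\text{ defects at time }t\mid\text{marks})=(1+o(1))p(1-p).\tag{5.7}$$

**The mean change of the network.** Let $\Gamma=A(2s)-A(s)$ if the marks are typical, and $\Gamma=0$ otherwise. Put $\vartheta=(1-w)sp(1-p)$.

Call a marked edge *plain* if it has just one mark, and its first proposal is not equal to, initially adjacent to, or in another common range with either end. This proposal is then admissible. If the mark lies in $(s,2s]$, then by (5.7) each end moves the edge to the proposal with probability $(1+o(1))p(1-p)$.

Any other edge with $i$ marks moves during $(s,2s]$ with conditional probability $O(i^2q)$. Indeed, at one of its marks, one of the $O(i)$ nodes in its range must use the rarer strategy. Such an edge affects only the rows indexed by its range.

For a fixed node, sum $i^2$ over the non-plain edges whose range contains it. On typical marks, this sum has mean $O(ks^2+k^2s/N)=o(ks)$. The first term accounts for repeated marks. The second uses that each edge has $O(k)$ excluded proposals and each node is excluded for $O(k^2)$ edges.

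Averaging over the marks, and writing $d=A\mathbf 1$, we obtain
$$\mathbb E\Gamma=\vartheta\left(-2A+\frac{d\mathbf 1^{\mathsf T}+\mathbf 1d^{\mathsf T}}{N}\right)+E,\tag{5.8}$$
where $E$ is symmetric with absolute row sums $o(k\vartheta)$. The absolute row sums of $\Gamma$ are always $O(\beta)$, and they have mean $O(k\vartheta)$.

Let $Y$ be either $\Pi A\Pi$ or $\operatorname{diag}(d_v-k)$, and set $\nu=2$ or $\nu=1$ respectively. Let $\Gamma_Y$ be the corresponding increment. Bounding operator norms by absolute row sums gives
$$\mathbb E\Gamma_Y=-\nu\vartheta Y+o(k\vartheta),\qquad\|\Gamma_Y\|=O(\beta),\qquad\|\mathbb E\Gamma_Y^2\|=O(\beta k\vartheta).\tag{5.9}$$

**Iteration.** Apply (5.9) to every interval $[(i-1)s,(i+1)s]$, stopping at the first multiple of $s$ at which $I>k/20$. There are at most $N^4$ intervals, so it is overwhelmingly likely that all their marks are typical. In that case $Y$ moves by only $O(\beta)=o(k)$ within an interval, and $Y_i=Y(is)$ satisfies
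$$Y_{i+1}=(1-\nu\vartheta_i)Y_i+\varepsilon_i,\qquad\varepsilon_i=\xi_i+o(k\vartheta_i).$$
Here $\vartheta_i$ is known at time $(i-1)s$, and $\xi_i$ has mean zero given the history up to that time.

The even and odd $\xi_i$ form two martingale difference sequences. Apply (5.6) to each, from every starting index, with $t=k(\log N)^{-1/4}$ and $\sigma^2=O(\beta k)$. The exponent has magnitude at least $\kappa(\log N)^{7/6}$. So it is overwhelmingly likely that $\|\sum\varepsilon_i\|=o(k)$, uniformly over all stretches of indices with $\sum\vartheta_i\le1$.

In the solution of the recursion at index $n$, the error $\varepsilon_i$ has weight $\prod_{i<l<n}(1-\nu\vartheta_l)$. Going back from $n$, cut the indices into stretches with $\sum\vartheta_i\in[1/2,1]$, apart from a possibly shorter last one. The weights are monotone and decay geometrically from one stretch to the next. Summation by parts gives
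$$\|Y_n\|\le\|Y_1\|+o(k)=o(k).$$
So the imbalance never reaches $k/20$, which proves Lemma 3. ∎

## 6. Conclusion

Under weak selection, the CD-switching model behaves as a coordination game for as long as it stays active, with threshold $p^*=uw(k+1)/(2(1-w))$. The rule needs no knowledge of the degree distribution or of the correlations that the dynamics create. Each of its terms comes from a balance:

- Edges between cooperators that are created by rewiring must be lost through imitation. On average, this gives the cooperating end of a selected edge $rp$ more cooperating neighbors than the defecting end.
- The sum of squared degrees cannot keep drifting. This gives the defecting end mean degree $k+1$.

In the regime of Theorem 2(b) with $\alpha N\to a>0$, equation (5.2) shows that the boundary between favoring a single cooperator and favoring a single defector is asymptotically $u(k+1)=(1-w)/w$.

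Two questions remain. We have not determined how long the game stays active at fixed mean degree, so there the theorem gives the direction and speed of change but not the stopping point. The strong selection $\alpha=30$ simulated in [8] is also outside our theorems.
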